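# The cost of eliminating cardinality atoms from order-free programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** East and Truszczyński added cardinality atoms to the logic of propositional schemata to keep groundings small. We determine, up to constant factors, how much these atoms save in ground theories that are symmetric in the $n$ objects of a problem. Such theories arise from all programs whose data do not order or otherwise distinguish the objects, whatever auxiliary predicates and integer arithmetic they use. Consider the constraint "at most $k$" on a predicate of fixed arity $r$, where $k$ is positive and at most half the number of atoms counted. With a cardinality atom it has size $\Theta(n^r)$. Without one, its least size is $\Theta(n^rk^{1/b})$ if we count over $b\ge2$ arguments, $\Theta(n^rk\log(n/k))$ if we count over one of several arguments, and $\Theta(n^2)$ if $r=1$. Parity atoms do not lower these bounds. We also show that transitivity has least size $\Theta(n^3)$ without cardinality atoms and $\Theta(n^3/\log n)$ with them. The upper bounds are attained by fixed programs. The lower bounds use no complexity assumption, but they do require symmetry.

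## 1 Introduction

An answer-set program describes a problem by a short list of clauses with variables. Before a solver can run, these clauses are instantiated over the data. The size of the resulting ground theory often decides whether the problem can be solved at all. Two languages that express the same problems may therefore differ greatly in their usefulness.

East and Truszczyński [6] studied such a pair of languages. Their logic $PS^{cwa}$ is a logic of propositional schemata with a closed world assumption on the data. Their logic $PS^+$ extends it with cardinality atoms, or *c-atoms*. Both capture the class NP-search. For a graph with $n$ vertices and $e$ edges, however, their vertex-cover program in $PS^{cwa}$ has a grounding of size $\Theta(en^2)$. Their program in $PS^+$ needs only $\Theta(e+n)$, and it uses no integers to label the vertices. They argued against compiling c-atoms away, and suggested parity constraints as a further extension.

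These estimates concern particular programs. We ask what the best programs can do. At the propositional level, a cardinality constraint has a clausal representation of linear size with auxiliary atoms [19, 20]. The sharpest clause counts are due to Krapivin, Przybocki and Subercaseaux [14], and their lower bounds are linear as well. But the linear constructions depend on a fixed arrangement of the atoms. A program that receives an unordered set of objects has no such arrangement. It can guess one, as in Fagin's theorem [9], and must then pay for using it. Its grounding is symmetric in the objects.

We determine the least size of a symmetric theory that replaces a c-atom "at most $k$" or "exactly $k$". We do so for every fixed pattern of arguments and every $k$ up to half the number of atoms counted. The lower bounds remain true in the presence of parity atoms. We then show that c-atoms have limits of their own: on transitivity they save a factor of $\Theta(\log n)$ and no more. Thus the cubic grounding of transitivity, unlike that of rules which can be decomposed [17], cannot be removed by any symmetric rewriting. Table 1 lists the cases of arity one and two.

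| Constraint | With c-atoms | Without c-atoms |
|---|---|---|
| at most $k$ objects, $1\le k\le n/2$ | $n$ | $n^2$ |
| $p$ is a partial function | $n^2$ | $n^2\log n$ |
| at most $k$ pairs in each row, $1\le k\le n/2$ | $n^2$ | $n^2k\log(n/k)$ |
| at most $k$ pairs in all, $1\le k\le n^2/2$ | $n^2$ | $n^2\sqrt k$ |
| $p$ is transitive | $n^3/\log n$ | $n^3$ |

**Table 1.** Least sizes of symmetric ground theories, up to constant factors.

Lower bounds under symmetry go back to Yannakakis [21], who studied linear programs. Pashkovich [18] proved a tight quadratic bound for symmetric extensions of the cardinality indicating polytope, a polyhedral analogue of the first line of Table 1. Anderson and Dawar [1] and Dawar and Wilsenach [4] analyzed deterministic symmetric circuits by assigning *supports* to gates, and we use that device too. Bhattacharyya [2] combined supports of size one with communication complexity in a model of neural networks, and left supports of size two open. Our theories differ from these circuits in that they can guess, and in particular can guess an order. Our lower bound for transitivity is a fooling-set argument, of a kind used for locally checkable proofs [11] and for the width of CNF encodings [16]. The lower bound for c-atoms needs a different argument, since two parties can add their counts with little communication. To our knowledge, the superlinear bounds of Table 1 are new.

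Section 2 defines symmetric theories and collects some programming tools. Section 3 treats the elimination of c-atoms, and Section 4 treats their limits. Section 5 lists open questions. The longer proofs are in the appendix.

## 2 Symmetric groundings

Let $V$ be a set of $n$ *objects* and let $p$ be a predicate of arity $r$ on $V$. Throughout, $r$ is fixed, $n$ is sufficiently large, and implied constants depend only on $r$. We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. A *constraint* is a family $\mathcal C$ of relations $R\subseteq V^r$ that is closed under permutations of $V$.

A *ground theory* is a finite set of clauses. A clause is a disjunction of possibly negated atoms, c-atoms and parity atoms. The c-atom $\ell\{q_1,\dots,q_j\}u$ is true if at least $\ell$ and at most $u$ of the atoms $q_i$ are true. The parity atom $\oplus\{q_1,\dots,q_j\}$ is true if an odd number of them are. The *size* of a theory is the total length of its clauses plus the total length of its distinct c-atoms and parity atoms.

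A theory $T$ *represents* $\mathcal C$ if the extensions of $p$ in the models of $T$ are exactly the members of $\mathcal C$. Any auxiliary atoms are allowed. We call $T$ *symmetric* if $\mathrm{Sym}(V)$ acts on the atoms so that $\sigma p(x)=p(\sigma x)$ and $\sigma T=T$ for every permutation $\sigma$.

A program is *order-free* if it names no object and compares objects only by equality. Data are *anonymous* if they are invariant under all permutations of $V$. Integers are not objects, so anonymous data may contain arbitrary tables of integers, and programs may use arithmetic on them freely.

The grounding of an order-free program over anonymous data is symmetric. It stays so under every simplification that treats the objects alike. Our lower bounds concern all symmetric theories, so they hold even if the program is chosen anew for each $n$.

For the upper bounds we use the following conventions. Each program predicate has a domain, specified by data atoms, and atoms outside it are false. The grounder evaluates these atoms, the data atoms and the predefined atoms, and drops satisfied clauses. When we display a clause, we omit the data atoms that restrict its variables to their ranges. We write $\Leftrightarrow$ for the obvious group of clauses.

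**Circuits.** A circuit of binary NAND gates can be stored as data atoms $gate(g,g_1,g_2)$. The following clauses evaluate one copy of it for each value of a tuple $X$:

G1: $gate(G,G_1,G_2)\wedge val(X,G_1)\wedge val(X,G_2)\wedge val(X,G)\Rightarrow\mathbf F$

G2: $gate(G,G_1,G_2)\Rightarrow val(X,G)\vee val(X,G_1)$

G3: $gate(G,G_1,G_2)\Rightarrow val(X,G)\vee val(X,G_2)$

Further data atoms identify the inputs and outputs, and equivalences tie these to other predicates. Each copy has size linear in the number of gates, where we count inputs as gates. We recall that $O(N)$ gates suffice to count the ones among $N$ bits.

**Numbering.** Let $lab(X,I)$ range over $V\times[n]$. For each object $x$, a circuit with $O(n)$ gates demands that exactly one atom $lab(x,i)$ be true. We add the clause

N1: $pos(I)\Rightarrow lab(\_\,,I)$,

where $pos$ holds on $[n]$ and the underscore is the existential quantifier of [6]. The models correspond to the bijections $\pi\colon V\to[n]$, and the size is $O(n^2)$.

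**Copying.** The clauses

C1: $lab(X,I)\wedge q(Y,X)\Rightarrow q'(Y,I)$

C2: $lab(X,I)\wedge q'(Y,I)\Rightarrow q(Y,X)$

replace one object argument of $q$ by its number. Their size is $O(n)$ per ground atom of $q$. Applying them to each argument in turn, we copy a relation $R\subseteq V^j$ to the relation $\pi(R)\subseteq[n]^j$ in size $O(n^{j+1})$.

## 3 The cost of eliminating c-atoms

Fix $a\ge0$ and $b\ge1$, and let $r=a+b$. The *row* of a relation $R\subseteq V^r$ at $u\in V^a$ is the set $\{y\in V^b:(u,y)\in R\}$. If $a=0$, there is one row. The c-atoms

$$\{p(X_1,\dots,X_a,\_\,,\dots,\_)\}k\qquad\text{and}\qquad k\{p(X_1,\dots,X_a,\_\,,\dots,\_)\}k,$$

with $b$ underscores, say that every row has at most $k$, or exactly $k$, elements. Their groundings have size $\Theta(n^r)$. For $1\le k\le n^b/2$ we define

$$\mu=\begin{cases}n&\text{if } b=1\text{ and } a=0,\\ k\log(n/k)&\text{if } b=1\text{ and } a\ge1,\\ k^{1/b}&\text{if } b\ge2.\end{cases}$$

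**Theorem 1.** *Let $1\le k\le n^b/2$, and let $\mathcal C$ be either of the two constraints above.*

1. *Every symmetric theory without c-atoms that represents $\mathcal C$ has size $\Omega(n^r\mu)$, even if it uses parity atoms.*
2. *There is an order-free $PS^{cwa}$ program, depending only on $a$ and $b$, whose grounding represents $\mathcal C$ and has size $O(n^r\mu)$. Its data are anonymous and computable from $n$ and $k$ in time polynomial in $n$.*

Part 1 is proved in the appendix. For part 2, we could copy $p$ and count, but that costs $n^{r+1}$. Instead we copy a compressed description of $p$.

Let $x_{-i}$ be the tuple $x$ with its $i$-th entry removed. A *decoder* for $\mathcal C$ is a circuit $\Delta$ with the following property. For every $R\in\mathcal C$ there are bit strings $\lambda_i(y)$, for $i\in[r]$ and $y\in V^{r-1}$, such that for all $x\in V^r$,

$$x\in R\iff\Delta\big(\lambda_1(x_{-1}),\dots,\lambda_r(x_{-r})\big)=1.$$

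This is a version of the adjacency labelings of Kannan, Naor and Rudich [13], in which we measure the size of the decoding circuit.

**Proposition 1.** *If $r\ge2$, the constraints of Theorem 1 have a decoder with $O(\mu)$ gates, constructible in polynomial time.*

The proof is in the appendix.

*Proof of Theorem 1, part 2.* If $r=1$, we guess a numbering $\pi$, copy $p$, and count the copy with a circuit. The size is $O(n^2)$.

If $r\ge2$, we guess $\pi$ and the strings $\lambda_i(y)$, which take $O(\mu n^{r-1})$ atoms. For each $x\in V^r$, one copy of $\Delta$ determines $p(x)$. Let $R$ be the resulting relation. We copy the strings to tuples of numbers and evaluate $\Delta$ on each tuple in $[n]^r$, which gives exactly $\pi(R)$. Each of these steps has size $O(\mu n^r)$. Finally, a circuit with $O(n^r)$ gates checks the sizes of the rows of $\pi(R)$.

The check ensures that $R\in\mathcal C$ in every model. By the definition of a decoder, every $R\in\mathcal C$ occurs in some model. $\square$

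We can now determine how far the bound $\Theta(en^2)$ for vertex cover can be improved.

**Corollary 1.** *Consider order-free $PS^{cwa}$ programs whose data mention vertices only in the atoms $vtx$ and $edge$, and whose models assign to a predicate $invc$ exactly the vertex covers with at most $k$ vertices. One such program has groundings of size $O(n^2)$ on all $n$-vertex graphs. For every such program and every $e\le\binom{\lfloor n/2\rfloor}{2}$, some instance with $n$ vertices and $e$ edges has a grounding of size $\Omega(n^2)$.*

*Proof.* For the upper bound, copy $invc$, count it, and add the clause $edge(X,Y)\Rightarrow invc(X)\vee invc(Y)$.

For the lower bound, place all edges within a set $U$ of $\lfloor n/2\rfloor$ vertices and let $k=|U|+1$. Add to the grounding the unit clauses $invc(v)$ for $v\in U$. The result is symmetric in the remaining $\lceil n/2\rceil$ vertices, and it represents "at most one" on them. Theorem 1 applies. $\square$

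Stable models cannot replace c-atoms either, apart from a possible logarithmic saving. We define size, symmetry and representation for ground normal logic programs as we did for theories, using stable models.

**Corollary 2.** *A symmetric ground normal logic program, without c-atoms, that represents a constraint of Theorem 1 has size $\Omega(n^r\mu/\log n)$.*

*Proof.* Let its size be $s$. We may assume $s\le n^{r+1}$. We use level numberings [12]. A model is stable if and only if its atoms can be ranked by numbers up to $s$ so that each true atom is the head of a rule whose body is true and whose positive body atoms have smaller rank.

To express this by clauses, give each atom $\lceil\log(s+1)\rceil$ rank bits. Give each rule a selector atom, and give each pair of a rule and one of its positive body atoms a comparison circuit. The clauses have size $O(s\log s)$. Every new atom is indexed by atoms and rules of the program and by a number, so the group action extends to it. Theorem 1 gives $s\log s=\Omega(n^r\mu)$. $\square$

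## 4 Limits of the logic $PS^+$

For $k=\lfloor n^b/2\rfloor$, Theorem 1 shows that c-atoms can save a factor of $\Theta(n)$. We next show that they never save more. We also show that they speed up copying itself.

**Theorem 2.** *Let a constraint on an $r$-ary predicate be represented by a theory of size $s$, which need not be symmetric and may use c-atoms and parity atoms. Then it is represented by*

1. *a symmetric theory of size $O(s+n^{r+1})$ with no c-atoms or parity atoms, and*
2. *if $r\ge2$, a symmetric theory of size $O(s+n^{r+1}/\log n)$ with c-atoms.*

*Both are groundings of order-free programs over anonymous data. The programs depend only on $r$, except that the second has the integer $n$ as a bound in its c-atoms.*

*Proof.* Identify the objects of the given theory with $[n]$. A circuit with $O(s+n^r)$ gates tests whether a relation on $[n]$, together with guessed values of the auxiliary atoms, satisfies that theory. We guess a numbering, copy $p$ and run this circuit on the copy. Since the constraint is closed under permutations, this proves part 1.

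For part 2 we copy by weighing. By the solution of the coin-weighing problem, there are $\nu=O(n/\log n)$ sets $H_1,\dots,H_\nu\subseteq[n]$ such that every $S\subseteq[n]$ is determined by the numbers $|S\cap H_j|$. This is due to Erdős and Rényi [8], and explicit constructions are in [3, 15]. Let the data atom $h(i,j)$ hold when $i\in H_j$.

We replace (C1) and (C2) by the following clauses. Here $X$ ranges over objects, $I$ over $[n]$, $J$ over $[\nu]$, and $Y$ over the other $r-1$ arguments of $q$.

W1: $lab(X,I)\wedge h(I,J)\Rightarrow in(X,J)$

W2: $lab(X,I)\wedge in(X,J)\Rightarrow h(I,J)$

W3: $w(Y,J,X)\Leftrightarrow q(Y,X)\wedge in(X,J)$

W4: $w(Y,J,I)\Leftrightarrow\neg\big(q'(Y,I)\wedge h(I,J)\big)$

W5: $n\{w(Y,J,\_)\}n$

The last argument of $w$ ranges over $V\cup[n]$. Fix a value $y$ of $Y$, and let $S=\{\pi(x):q(y,x)\}$ and $S'=\{i:q'(y,i)\}$. The c-atom (W5) counts $|S\cap H_j|+n-|S'\cap H_j|$ true atoms. It therefore holds for all $j$ if and only if $S=S'$.

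Clauses (W1) and (W2) have size $O(\nu n^2)$, and the others have size $O(\nu n^r)$. We do this once for each of the $r$ arguments. $\square$

If a constraint depends on an atom $p(x)$ with $r$ distinct entries, it depends on all such atoms, so $s=\Omega(n^r)$. For such constraints, part 1 shows that c-atoms and parity atoms together save at most a factor of $O(n)$.

The additive term in part 1 is optimal by Theorem 1. To see that the term in part 2 is optimal too, let $r\ge2$ and consider the clause

Tr: $p(X_1,\dots,X_{r-1},Y)\wedge p(Y,\dots,Y,Z)\Rightarrow p(X_1,\dots,X_{r-1},Z)$.

For $r=2$ it says that $p$ is transitive.

**Theorem 3.** *The least size of a symmetric theory that represents (Tr) is $\Theta(n^{r+1})$ without c-atoms and $\Theta(n^{r+1}/\log n)$ with c-atoms. Both bounds hold whether or not parity atoms are allowed. Without the requirement of symmetry, size $O(n^{r+0.82})$ suffices.*

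The grounding of (Tr) itself gives the first upper bound. To test (Tr), it is enough to compute $n^{r-2}$ Boolean products of $n\times n$ matrices and compare the result with $p$. Each product takes $O(n^{2.82})$ gates by Strassen's method [10]. This proves the last assertion, and Theorem 2 then gives the upper bound with c-atoms. The lower bounds are proved in the appendix.

## 5 Conclusions

For order-free programs over anonymous data, the advantage of c-atoms observed in [6] cannot be removed by better programming. Its exact size depends on the bound $k$ and on the number of underscores. It can reach a factor of $n$, and parity atoms are no substitute. On transitivity the advantage is only logarithmic.

Symmetry is essential to these results. If the data number the objects, every constraint of Theorem 1 has a grounding of size $O(n^r)$, and fast matrix multiplication applies to transitivity. Our results also concern size alone, and say nothing about the time a solver needs.

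Two questions remain open. We do not know whether the logarithmic loss in Corollary 2 is necessary. We also do not know the least symmetric size of an arbitrary single clause. Theorem 2 indicates that lower bounds above $n^{r+1}$ would require new ideas, since they would imply lower bounds for unrestricted theories.

## Appendix

### A. The structure of small symmetric theories

All lower bounds in Theorems 1 and 3 are $O(n^{r+1})$. In Sections A–C we may therefore assume that $T$ is a symmetric theory of size $s<\binom n{r+1}$. We put

$$\rho=s\Big/\binom nr.$$

We view $T$ as a graph. Its *nodes* are the atoms $p(x)$ and all other atoms, c-atoms, parity atoms and clauses of $T$. A *wire* joins a clause to each node it contains, with either sign. A wire also joins a c-atom or parity atom to each atom in its list. There are at most $s$ wires, and the alternating group $A=\mathrm{Alt}(V)$ acts on the graph. An assignment to the atoms gives a truth value to every node.

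We use the following consequence of [5, Theorem 5.2A].

**Fact.** *Let $r$ be fixed and $n$ sufficiently large. If a subgroup $H$ of $A$ has index less than $\binom n{r+1}$, there is a set $S\subseteq V$ with $|S|\le r$ such that $H$ maps $S$ to itself and contains every element of $A$ that fixes $S$ pointwise.*

The set $S$ is unique, because $V\setminus S$ is the only orbit of $H$ with more than $r$ points.

The orbit of a node that has a wire contains at most $s$ nodes. Any other node is an atom $p(x)$ or the empty clause, and its orbit contains at most $n^r$ nodes. So the Fact applies to the stabilizer of every node $g$. We call the resulting set the *support* $S(g)$. By uniqueness, $S(\sigma g)=\sigma S(g)$ for $\sigma\in A$, and the support of $p(x)$ is the set of entries of $x$.

For an $r$-element set $S$, the *cell* $S$ consists of the nodes with support $S$. Nodes with smaller support are *shared*. A *port* is a shared node adjacent to a node of some cell. A port is *in* a set $W\subseteq V$ if its support is contained in $W$.

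**Lemma 1.**

1. *Every neighbor of a node in the cell $S$ belongs to that cell or is a port in $S$.*
2. *For non-empty $W\subseteq V$, there are at most $r|W|^{r-1}\rho$ ports in $W$.*

*Proof.* Let a wire join $g$ and $h$, and let $j=|S(g)\cup S(h)|\le2r$. The group $A$ is transitive on $j$-element sets, so the orbit of this wire has at least $\binom nj$ elements. If $j>r$, this is at least $\binom n{r+1}>s$, which is impossible. Hence $j\le r$, and part 1 follows.

In particular, a wire touches at most one cell. Since $A$ is transitive on the cells, each cell is touched by at most $\rho$ wires.

Fix a set $U$ with $|U|<r$ and an $r$-element set $S\supset U$. A port $h$ with support $U$ is adjacent to some cell $S'\supset U$. Some $\sigma\in A$ fixes $U$ pointwise and maps $S'$ to $S$. It fixes $h$, so $h$ is adjacent to the cell $S$ as well. Thus at most $\rho$ ports have support $U$. Finally, $W$ has at most $r|W|^{r-1}$ subsets with fewer than $r$ elements. $\square$

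### B. Proof of Theorem 1, part 1

Without c-atoms, a port can guard only one cell against change, or impose one linear condition on the changes. The next lemma makes this precise.

**Lemma 2.** *Suppose that $T$ has no c-atoms. Let $W\subseteq V$, let $w$ be the number of ports in $W$, and let $M$ be a model. Let $Z$ be a family of more than $w$ subsets of $W$, each of size $r$. For each $S\in Z$, let $M_S$ be a model that gives the ports in $W$ the same values as $M$ does.*

*Then there is a non-empty $Z'\subseteq Z$ for which the following assignment $M'$ is a model: it agrees with $M_S$ on the atoms of the cell $S$ for each $S\in Z'$, and with $M$ on all other atoms.*

*Proof.* Among the ports in $W$, let $w_1$ be clauses and $w_2$ be parity atoms. In each of the $w_1$ clauses choose a literal true in $M$. If its node lies in a cell $S\in Z$, discard $S$. More than $w_2$ sets remain.

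For each remaining set $S$ define a vector $\delta_S\in\mathbb F_2^{w_2}$. Its entry at a parity port is the number, modulo 2, of the atoms of that port that lie in the cell $S$ and on which $M_S$ and $M$ differ. These vectors are linearly dependent, so they sum to zero over some non-empty family $Z'$.

We claim that under $M'$ every node of a cell $S\in Z'$ has its value in $M_S$, and every other node has its value in $M$. This holds for atoms by definition. We check it first for parity atoms and then for clauses. There are three cases.

- The node lies in a cell $S\in Z'$. By Lemma 1, everything it contains lies in that cell or is a port in $W$. All of these have their values in $M_S$, so the node does too.
- The node is a port in $W$. If it is a parity atom, the changes cancel by the choice of $Z'$. If it is a clause, its chosen literal lies outside the cells of $Z'$ and is still true.
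- The node is neither. By Lemma 1 it has no neighbor in a cell of $Z'$, so its value is unchanged.

In particular, all clauses are true in $M'$. $\square$

Now let $T$ represent a constraint of Theorem 1 without c-atoms. We use only two properties: every relation with exactly $k$ elements in each row occurs in a model, and no relation with a larger row does. We show that $\rho=\Omega(\mu)$.

**The case $r=1$.** All ports have empty support, so $A$ fixes them, and there are at most $\rho$ of them. Take a model $M$ with exactly $k$ true atoms of $p$, and let $p(v)$ be one of them. For each false atom $p(z)$, choose $\sigma\in A$ with $\sigma v=z$. The model $M_{\{z\}}=\sigma M$ makes $p(z)$ true and agrees with $M$ on the ports.

If $n-k>\rho$, Lemma 2 with $W=V$ gives a model with more than $k$ true atoms of $p$. Hence $\rho\ge n-k\ge n/2$.

**The case $r\ge2$.** Let $t$ and $h$ be positive integers with $t\le n/r$ and $h\le\min(k,t^b)$. Choose disjoint sets $W_1,\dots,W_r$ of $t$ objects each. Let $W$ be their union and $Q=W_1\times\dots\times W_r$. Distinct tuples of $Q$ have distinct $r$-element supports, so we may identify these tuples with their cells.

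Fix a relation $R_0$ disjoint from $Q$ that has $k-h$ elements in each of the $t^a$ rows indexed by $W_1\times\dots\times W_a$, and $k$ elements in every other row. This is possible since $n^b-t^b\ge n^b/2\ge k$. Let $\mathcal F$ consist of the subsets of $Q$ with exactly $h$ elements in each of those $t^a$ rows. Then

$$|\mathcal F|=\binom{t^b}{h}^{t^a}\ge(t^b/h)^{ht^a}.$$

For each $F\in\mathcal F$ choose a model $M_F$ in which $p$ has the extension $R_0\cup F$. Let $w$ be the number of ports in $W$. There is a subfamily $\mathcal F'$ with $|\mathcal F'|\ge2^{-w}|\mathcal F|$ whose models all give the same values to these ports. Fix $F_0\in\mathcal F'$ and put

$$Z=\Big(\bigcup\mathcal F'\Big)\setminus F_0.$$

Suppose that $|Z|>w$. Apply Lemma 2 to $M_{F_0}$, using for each $z\in Z$ a model $M_F$ with $z\in F\in\mathcal F'$. Apart from $p(z)$, the atoms of $p$ in the cell of $z$ belong to tuples outside $Q$, and all the chosen models agree on them. So we obtain a model in which $p$ has the extension $R_0\cup F_0\cup Z'$, with $Z'\ne\emptyset$. Some row then has more than $k$ elements, a contradiction.

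Hence $|Z|\le w$. Every member of $\mathcal F'$ is a subset of $F_0\cup Z$, so $|\mathcal F'|\le2^{ht^a+w}$. Comparing the two bounds on $|\mathcal F'|$ gives

$$2w\ge ht^a\log\frac{t^b}{2h}.$$

By Lemma 1, $w\le r^rt^{r-1}\rho$. Therefore

$$\rho\ \ge\ \frac{h}{2r^r\,t^{b-1}}\,\log\frac{t^b}{2h}.\tag{1}$$

Let $t_0=\lfloor n/r\rfloor$ and $h=\min(k,\lfloor t_0^b/4\rfloor)$. Then $h=\Theta(k)$.

If $b=1$, take $t=t_0$. The logarithm in (1) is at least $\max(1,\log(n/k)-\log4r)$, which is $\Omega(\log(n/k))$. So $\rho=\Omega(k\log(n/k))$.

If $b\ge2$, take $t=\lceil(4h)^{1/b}\rceil$, which is at most $t_0$. The logarithm is at least 1 and $t=O(h^{1/b})$. So $\rho=\Omega(h^{1/b})=\Omega(k^{1/b})$. $\square$

### C. The lower bounds in Theorem 3

Let $T$ represent (Tr), and put $t=\lfloor n/(r+1)\rfloor$. Choose disjoint sets $W_1,\dots,W_{r-1}$, $\{b_1,\dots,b_t\}$ and $\{c_1,\dots,c_t\}$ of $t$ objects each. Let $K=W_1\times\dots\times W_{r-1}\times[t]$. For $E,F\subseteq K$ define

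$$R(E,F)=\{(x,b_j):(x,j)\in E\}\ \cup\ \{(x,c_j):(x,j)\in F\}\ \cup\ \{(b_j,\dots,b_j,c_j):j\in[t]\}.$$

In an instance of (Tr) with a true antecedent, $Y$ is both the last entry of one tuple and the first entry of another. This forces $Y=b_j$ and $Z=c_j$ for some $j$. Thus $R(E,F)$ satisfies (Tr) if and only if $E\subseteq F$.

Call the cells of the tuples $(x,b_j)$, for $(x,j)\in K$, the *left* cells. The *profile* of a model records the value of every port, together with the following information:

- for a port that is a clause, whether it has a true literal whose node lies in a left cell;
- for a port that is a parity atom, the parity of the number of its true atoms in left cells;
- for a port that is a c-atom, the number of its true atoms in left cells.

Let models $M$ and $M'$ have the same profile. Consider the assignment that follows $M$ on the atoms of left cells and $M'$ on all other atoms. We claim that it gives every node of a left cell its value in $M$, and every other node its value in $M'$.

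As before, we check c-atoms and parity atoms first, and then clauses. For a node in a cell, the claim follows from Lemma 1 and the agreement of $M$ and $M'$ on ports. A shared c-atom or parity atom receives from the left cells the same count, or parity, as in $M'$, and its other atoms are as in $M'$. A shared clause has a literal true in $M'$. If this literal lies outside the left cells, it is still true. Otherwise the clause is a port, and it has a literal in a left cell that is true in $M$. So the claim holds, and the combined assignment is a model.

For each $E\subseteq K$ choose a model $M_E$ with extension $R(E,E)$. If $M_E$ and $M_F$ have the same profile, combining them in both orders gives models with extensions $R(E,F)$ and $R(F,E)$. Hence $E=F$, and there are at least $2^{t^r}$ profiles.

There are at most $rn^{r-1}\rho$ ports. A profile needs $\beta$ bits per port, where $\beta=2$ without c-atoms. With c-atoms, $\beta=O(\log n)$, since every list has fewer than $n^{r+1}$ atoms. Thus $\beta rn^{r-1}\rho\ge t^r$, and $s=\rho\binom nr=\Omega(n^{r+1}/\beta)$. $\square$

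### D. Proof of Proposition 1

We first build a small circuit for testing membership in a sparse set. The code we use is a form of the Elias–Fano representation [7].

**Lemma 3.** *For integers $d,v\ge1$ there are codes for the subsets of $[dv]$ with at most $d$ elements, codes for the elements of $[dv]\cup\{\bot\}$, and a circuit with $O(d\log2v)$ gates that decides from the two codes whether the element belongs to the set.*

*Proof.* Cut $[dv]$ into $d$ blocks of length $v$. The code of an element consists of its block number $j$, its offset within the block, and a flag for $\bot$. The code of a set is a list. For each block in turn, it has a separator followed by the offsets of the members in that block. We pad the list with blanks to a length $L$ that is a power of two, with $2d\le L<4d$. Each entry has $O(\log2v)$ bits.

The circuit first marks the $j$-th separator, using a complete binary tree over the list. Going up, it counts the separators below each node. Going down, it activates the root with the number $j$. Suppose that an active node has the number $j'$, and that $c$ separators lie below its left child. If $j'\le c$, it activates the left child with $j'$. Otherwise it activates the right child with $j'-c$.

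At a node of height $e$, the count is at most $2^e$, and so is the number received if the node is active. So $O(e+1)$ gates suffice at that node. The whole tree takes $\sum_e O((e+1)L/2^e)=O(d)$ gates.

One pass along the list, with $O(d)$ gates, marks the offsets between the marked separator and the next separator or the end of the list. The circuit accepts if the flag is off and some marked offset equals the offset of the element. These comparisons take $O(d\log2v)$ gates. $\square$

**The case $b=1$, $a\ge1$.** Number the objects arbitrarily and use Lemma 3 with $d=k$ and $v=\lceil n/k\rceil$. Let $\lambda_r(x_{-r})$ be the code of the row at $x_{-r}$. Let $\lambda_1(x_{-1})$ be the code of $x_r$, which is an entry of $x_{-1}$ since $r\ge2$. As $n/k\ge2$, the decoder has $O(k\log(n/k))$ gates.

**The case $b\ge2$.** Assume first that $a=0$, and let $R\subseteq V^b$ with $|R|\le k$. An *$i$-line* is a maximal set of tuples that agree outside coordinate $i$. Call a relation *$d$-thick* if every line that meets it contains at least $d$ of its tuples.

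A non-empty $d$-thick relation of arity $c$ has at least $d^c$ tuples. This is clear for $c=1$. For larger $c$, at least $d$ objects occur in the first coordinate. Fixing any one of them leaves a non-empty $d$-thick relation of arity $c-1$, and induction applies.

Put $R_1=R$, which is 1-thick. For $d=1,2,4,\dots$, obtain $R_{2d}$ from $R_d$ as follows. While some line contains at least one but fewer than $2d$ of the remaining tuples, delete these tuples and *charge* them to that line in round $d$. Each line is charged at most once, and $R_{2d}$ is $2d$-thick.

Let $\tau=k^{1/b}$. The relation $R_d$ is empty for $d>\tau$, so every tuple of $R$ is charged in some round $d\le\tau$.

Let $U_{i,d}$ be the set of objects that occur in coordinate $i$ of $R_d$. Fixing such an object leaves a non-empty $d$-thick relation of arity $b-1$. Hence

$$|U_{i,d}|\le k/d^{\,b-1}=d\,(\tau/d)^b.$$

For each coordinate $i$ and each round $d\le\tau$, number the elements of $U_{i,d}$ and treat all other objects as $\bot$. Apply Lemma 3 with the parameters $2d$ and $\lceil(\tau/d)^b\rceil$. For a tuple $x$, the set to be tested consists of the $i$-th entries of the tuples charged in round $d$ to the $i$-line through $x$. The element to be tested is $x_i$.

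The code of the set depends only on $x_{-i}$, so we include it in $\lambda_i(x_{-i})$. The code of the element depends only on $x_i$, so we include it in $\lambda_j(x_{-j})$ for some $j\ne i$. A tuple belongs to $R$ if and only if one of these tests succeeds. The disjunction of the tests is therefore a decoder, and its number of gates is

$$\sum_{d=1,2,4,\dots;\ d\le\tau}O\big(d\log(2\tau/d)\big)=O(\tau).$$

The circuit depends only on $b$ and $k$, and not on $R$.

If $a>0$, we apply this construction to each row separately. Each string then depends on the index of the row and on all but one of the last $b$ coordinates, as the definition of a decoder permits. The same circuit serves for all rows. $\square$
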